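# Local Superconvergence of Lag-One Model Predictive Control with Logarithmic Work per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) with one Newton step per sample for time-varying, equality-constrained nonlinear dynamic programs. We assume uniform second-order sufficiency, controllability and smoothness, a sufficiently accurate initial guess, and a sufficiently long receding horizon $M$. We prove that with lag one the error relative to the full-horizon solution is $O(\rho^M)$, where $\rho$ is the sensitivity decay rate of the problem itself. After $\lceil\log_2M\rceil$ warm-up steps, this bound holds at every stage. It persists when a stage is relinearized only at distances $2^j+j$ from the end of the horizon. After start-up, each sample then costs at most $\lceil\log_2M\rceil+1$ stage evaluations and $O(\log M)$ serial arithmetic operations. In the worst case, no controller with preview $M$ has an error of smaller order, and every deterministic black-box controller of this accuracy needs $\log_2M-O(1)$ evaluations per stage.

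## I. Introduction

Model predictive control computes feedback by repeatedly optimizing over a short window of the future. Its benchmark in this paper is the nonlinear dynamic program

$$
\min_{x,u}\ \sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)\quad\text{s.t.}\quad x_{k+1}=f_k(x_k,u_k),\quad x_0=\bar x_0. \tag{1}
$$

Here $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and $g_k,f_k$ are twice continuously differentiable. They may be nonconvex and may change abruptly with $k$. At time $t$ the controller knows only the stages up to $t+M$. Two questions arise: how closely can it follow the solution of (1), and how much must it compute per sample?

Na and Anitescu [1] showed that one Newton step per window already gives an error that is exponentially small in $M$. They named this effect *superconvergence*. Their algorithm shifts the window by $L$ stages and starts from a primal-dual guess of accuracy $\epsilon$. Let $\rho<1$ be the decay rate of the inverse Karush–Kuhn–Tucker (KKT) matrix and $\kappa>1$ a condition number. If $\rho^L\le\epsilon\le1/\kappa$, their Theorem 5 bounds the error in the middle stages by

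$$3\epsilon(\kappa\epsilon)^{M/L-3}.$$

The lag must be large, and the resulting rate $(\kappa\epsilon)^{1/L}\ge\kappa^{1/L}\rho$ is slower than $\rho$. Iterates near the window boundaries are discarded, accuracy deteriorates near both ends of $[0,N]$, and the work per stage is of order $M/L$. Relaxing the lag condition and removing the boundary devices are left open in [1].

We answer both open questions and determine the best possible accuracy and work. Under the regularity assumptions of [1], for $\epsilon$ small and $M$ large independently of $N$, we prove the following.

- With lag one and no discarded iterates, the closed-loop error at stage $t$ is $O(\epsilon\rho^M+\epsilon^2\rho^t)$. A warm-up of $\lceil\log_2M\rceil$ Newton steps removes the second term (Theorem 1).
- After an $O(M\log M)$ start-up, this accuracy requires at most $\lceil\log_2M\rceil+1$ stage evaluations and $O(\log M)$ serial operations in each sample (Theorem 2).
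- The order $\epsilon\rho^M$ is worst-case optimal among all controllers with preview $M$. For fixed $\epsilon$, the evaluation count is optimal up to an additive constant among deterministic black-box controllers (Theorem 3).

For affine dynamics, bounded data and globally valid assumptions, no guess is needed (Corollary 1).

The mechanism is as follows. A stage at distance $a$ from the end of the window is known to accuracy $\rho^a$. A linearization made there has error $\rho^{2a}$, so it remains adequate until the distance has almost doubled. Thus only about $\log_2M$ stages need new linearizations at any time. The stages between them form first-in-first-out queues, whose contribution to the Newton system can be updated in constant time.

**Relationship to earlier algorithms.** The closest work is [1], whose subproblem we keep. The other related results fall into three groups.

(a) Real-time iterations [2], [3] have contraction and stability guarantees, and Na [4] proved that a line search drives their subproblem KKT residuals to zero. These results give no rate in $M$ for the distance to the solution of (1). The decomposition methods [5], [6] exploit decay of sensitivity [7], [8], but need the whole horizon in advance.

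(b) Lin et al. [9] obtain exponentially small errors for lag-one nonlinear MPC, including constraints and prediction errors, when each nonlinear subproblem is solved exactly. We borrow their idea of comparing each control with the optimal control from the current state. For linear dynamics and convex costs, Li, Chen and Li [10] give gradient methods with exponentially small regret and a nearly matching lower bound. Both approaches process the whole window in each sample.

(c) Selective relinearization appears in multi-level iterations [11], adaptive sensitivity updates [12] and incremental smoothing [13]. Geometric time grids appear in [14]. Associative elimination solves linear-quadratic problems in logarithmic *parallel* time, with at least linear total work [15], [16]. We combine that elimination with sliding-window aggregation [17]. We know of no earlier schedule that provably retains the rate $\rho^M$ with serial work sublinear in $M$.

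**Structure of the paper.** Section II states the assumptions and Section III the algorithm. Section IV analyzes its accuracy and cost. Section V gives the lower bounds, and Section VI concludes. Proofs are collected in the appendices.

**Notations.** Intervals of stage indices contain integers only, and $(a;b)$ stacks vectors. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a block vector, $\|e\|_\infty=\sup_k\|e_k\|$. Superscripts $x,u,\lambda$ select components of a block. An *evaluation* of stage $k$ returns $g_k$, $f_k$ and their first two derivatives at one point. Operation counts refer to exact real arithmetic.

## II. Preliminaries

To give all windows the same length, we append trivial stages. Set $f_k\equiv0$ for $k\ge N$, replace $g_N(x)$ by $g_N(x)+\frac12\|u\|^2$, and set $g_k=\frac12\|x\|^2+\frac12\|u\|^2$ for $k>N$. The new variables are decoupled from the original ones and vanish at the solution.

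Write $z_k=(x_k;u_k)$, $w_k=(z_k;\lambda_k)$ and $h_k(w_k)=g_k(z_k)-\lambda_k^\top f_k(z_k)$. We fix a primal-dual local solution $w^\star$ of (1), so that

$$
x_0^\star=\bar x_0,\qquad \nabla h_k(w_k^\star)+(\lambda^\star_{k-1};0;x^\star_{k+1})=0\quad(k\ge0). \tag{2}
$$

Let $A_k,B_k$ be the Jacobians of $f_k$ with respect to $x,u$ at $z_k^\star$, and let $H_k=\nabla_{zz}^2h_k(w_k^\star)$. All constants below are independent of $N$.

**Assumption 1 (Second-order sufficiency).** There is $\gamma_H>0$ such that $\sum_kz_k^\top H_kz_k\ge\gamma_H\sum_k\|z_k\|^2$ for every square-summable sequence with $x_0=0$ and $x_{k+1}=A_kx_k+B_ku_k$.

**Assumption 2 (Controllability).** There are $\gamma_C>0$ and an integer $\tau\ge1$ with the following property. For each $k\le N-\tau$ there is $m\in(k,k+\tau]$ such that
$$\Xi=[\,B_{m-1},\ A_{m-1}B_{m-2},\ \dots,\ A_{m-1}\cdots A_{k+1}B_k\,]$$
satisfies $\Xi\Xi^\top\succeq\gamma_CI$.

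**Assumption 3 (Smoothness).** There are $r_0>0$ and $\Upsilon,\Lambda\ge1$ such that, for every $k$, the Hessian $\nabla^2h_k$ is bounded by $\Upsilon$ and is $\Lambda$-Lipschitz on the closed ball of radius $r_0$ about $w_k^\star$.

Up to the values of the constants, these conditions follow from those of [1, Theorem 5].

They yield *steering trajectories*. For each $k$ and $\xi$, there is a trajectory $(z_j)_{j\ge k}$ of the linearized dynamics, linear in $\xi$, with

$$
x_k=\xi,\qquad z_j=0\ \ (j\ge k+\tau),\qquad \sum_j\|z_j\|^2\le c_0^2\|\xi\|^2. \tag{3}
$$

The constant $c_0$ depends only on $\Upsilon,\gamma_C,\tau$. For $k\le N-\tau$, take $(u_{m-1};\dots;u_k)=-\Xi^\top(\Xi\Xi^\top)^{-1}A_{m-1}\cdots A_k\xi$ and zero controls afterwards. For larger $k$, zero controls suffice because the appended dynamics vanish.

**Definition 1 (KKT matrices).** For $l\ge0$, the *tail matrix* $K_l$ acts on square-summable sequences $e=(e_{l-1};e_l;\dots)$, where $e_{l-1}=e^\lambda_{l-1}$ and $e_k=(e_k^x;e_k^u;e_k^\lambda)$ for $k\ge l$. It is given by

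$$
(K_le)_{l-1}=e_l^x,\qquad (K_le)_k=\nabla^2h_k(w_k^\star)e_k+(e^\lambda_{k-1};0;e^x_{k+1}).
$$

For $m>l$ and symmetric $P$, the *segment matrix* $K^P_{l,m}$ has the same block rows $l-1,\dots,m-1$. Its last unknown is $e_m=e_m^x$, and its last row is $Pe_m^x+e^\lambda_{m-1}$.

Both matrices are symmetric and block tridiagonal.

**Definition 2 (Decay pair).** We call $(\Gamma,\rho)\in[1,\infty)\times(0,1)$ a *decay pair* if

$$
\|(K_l^{-1})_{ij}\|\le\Gamma\rho^{|i-j|}\qquad\text{for all }l\ge0\text{ and }i,j\ge l-1.
$$

Lemma 1 shows that a decay pair exists, and the rate used in [1] qualifies by Lemmas 1 and 2 there. The definition involves only problem (1) at its solution. Our results hold for every decay pair. We fix one and put
$$S=\frac{2}{\rho(1-\rho)^2}.$$

## III. Lag-One Online MPC Strategy with Sparse Relinearization

Suppose that each stage arrives with a guess $w_k^0$ satisfying $\|w_k^0-w_k^\star\|\le\epsilon$. Fix

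$$
\mu\ge\Upsilon(1+c_0^2). \tag{4}
$$

At time $t$, let $\hat x_t$ be the plant state and $n=t+M$. The subproblem of [1] minimizes

$$
\sum_{k=t}^{n-1}g_k(z_k)+h_n(x_n,u_n^0,\lambda_n^0)+\frac\mu2\|x_n-x_n^0\|^2
$$

subject to the dynamics and $x_t=\hat x_t$.

Each stage $k\in[t,n)$ stores a linearization point $p_k$, called its *anchor*. With $P_n=\nabla^2_{xx}h_n(w_n^0)+\mu I$, the Newton step from $(p_t,\dots,p_{n-1},x_n^0)$ is the solution of

$$
\begin{aligned}
&x_t=\hat x_t,\\
&\nabla h_k(p_k)+\nabla^2h_k(p_k)(w_k-p_k)+(\lambda_{k-1};0;x_{k+1})=0,\quad k\in[t,n),\\
&\nabla_xh_n(w_n^0)+P_n(x_n-x_n^0)+\lambda_{n-1}=0.
\end{aligned}\tag{5}
$$

The *age* of stage $k$ is $n-k\in[1,M]$. Define

$$
a_j=2^j+j\ \ (j\ge0),\qquad \mathcal A_\star=\{a_j:a_j<M\},\qquad J=\lceil\log_2M\rceil.
$$

Thus $\mathcal A_\star=\{1,3,6,11,20,\dots\}$ has at most $J$ elements.

**Algorithm 1.** Choose a set of ages $\mathcal A$ with $\mathcal A_\star\subseteq\mathcal A\subseteq[1,M)$ and a number $\nu\in[0,J]$ of warm-up steps. Set $\hat x_0=\bar x_0$. For $s=0,1,\dots,\nu+N$, put $t=\max\{s-\nu,0\}$ and $n=t+M$, and do the following.

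1. Set $p_k=w_k^0$ for each $k\in[t,n)$ that has no anchor yet.
2. Let $w^{(s)}$ be the solution of (5).
3. If $s\ge\nu$, output $\hat w_t=w_t^{(s)}$ and apply its control. The plant moves to $\hat x_{t+1}=f_t(\hat x_t,\hat u_t)$.
4. *Refresh* anchors by setting $p_k\leftarrow w_k^{(s)}$. If $s<J$, do this for all $k\in[t,n)$. Otherwise do it only when $n-k\in\mathcal A$.

**Remark 1.** The choice $\mathcal A=[1,M)$, $\nu=0$ is the shifted real-time iteration on the subproblems of [1]. It has lag one and uses neither the "discard the tail" nor the "stop early" device of that paper. The choice $\mathcal A=\mathcal A_\star$ is the cheap variant. For $s\ge J$ it reads at most $J+1$ blocks of $w^{(s)}$, so the other blocks need not be computed.

## IV. Local Convergence Analysis

The analysis has four parts.

(a) All segment systems are uniformly invertible.

(b) The error of a Newton step is the optimal response to the current state error plus a small remainder.

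(c) Under the schedule $\mathcal A_\star$, these remainders add up without loss in the exponent.

(d) Invertibility on all segments permits incremental elimination.

Assumptions 1–3 and (4) are in force throughout this section.

### A. Regularity of the subproblems

**Lemma 1.** There are $\Gamma_0\ge1$ and $\rho_0\in(0,1)$, depending only on $\gamma_H,\gamma_C,\tau,\Upsilon,\mu$, such that the following hold.

(i) Let $K$ be a tail matrix, or a segment matrix with $\|P-\mu I\|\le\Upsilon$. Then $K$ is invertible and $\|(K^{-1})_{ij}\|\le\Gamma_0\rho_0^{|i-j|}$.

(ii) Put $\beta=2\Gamma_0/(1-\rho_0)$ and $r_\star=\min\{r_0,1/(2\beta\Lambda)\}$. Such a segment matrix remains invertible when its Hessians are evaluated at points $p_k$ with $\|p_k-w_k^\star\|\le r_\star$. Its inverse then has norm at most $2\beta$ with respect to $\|\cdot\|_\infty$.

*Proof.* See Appendix A.

Results of this kind are known [1], [7], [8]. We include a proof because we need segments of every length.

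### B. One-step error recursion

Let $\xi_t=\hat x_t-x_t^\star$. For $k\ge t$ put $\Psi_{k,t}=(K_t^{-1})_{k,t-1}$, and let $\Phi_{k,t}$ consist of its state rows. These matrices give the optimal linearized response to a state error at time $t$. The restriction of such a response to a later tail is again an optimal response. By uniqueness,

$$
\Phi_{t,t}=I,\qquad\Phi_{k,t}=\Phi_{k,l}\Phi_{l,t}\ \ (t\le l\le k),\qquad\|\Phi_{k,t}\|\le\|\Psi_{k,t}\|\le\Gamma\rho^{k-t}. \tag{6}
$$

**Lemma 2 (One-step error).** Let $\|\xi_t\|\le\epsilon\le r_0$. Suppose that numbers $\pi_k$, $k\in[t,n)$, satisfy

$$
\|p_k-w_k^\star\|\le\pi_k\le r_\star,\qquad\Lambda\pi_k^2\le2\epsilon,\qquad\Gamma\Lambda S\pi_k\le\tfrac35. \tag{7}
$$

With $c_1=2\beta\Gamma(\Upsilon+1)(2\Upsilon+\mu)$, define

$$
E_k=c_1\epsilon\rho^{n-k}+\tfrac32\Gamma\Lambda\sum_{j=t}^{n-1}\rho^{|k-j|}\pi_j^2 .
$$

If $\Gamma\rho^{k-t}\|\xi_t\|+E_k\le\pi_k$ for all $k\in[t,n)$, then (5) has a unique solution $w$, and

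$$
\|w_k-w_k^\star-\Psi_{k,t}\xi_t\|\le E_k,\qquad k\in[t,n).
$$

*Proof.* See Appendix B.

The two terms of $E_k$ correspond to the perturbation and algorithmic errors of [1, Theorem 2]. The difference is that we keep $\Psi_{k,t}\xi_t$ exact. Taking its norm at each shift would cost a factor $\Gamma\rho^L$ per shift, which is what forces a large lag. By (6), we pay $\Gamma$ only once over any number of shifts.

### C. Local convergence rate

For $a\ge1$, let $\alpha(a)$ be the largest element of $\{0,a_0,a_1,\dots\}$ that is smaller than $a$. For $a\ge2$ this is the age at the latest scheduled refresh.

**Lemma 3 (Summability of the schedule).** $\ \sum_{a\ge1}\rho^{2\alpha(a)-a}\le S$.

*Proof.* See Appendix C.

The term $+j$ in $a_j$ matters here. With $a_j=2^j$, every dyadic interval would contribute at least one to the sum.

**Theorem 1 (Local convergence rate).** Suppose that Assumptions 1–3 and (4) hold, and let $(\Gamma,\rho)$ be a decay pair. There are $\epsilon_0>0$, $M_0$ and $C$, depending only on $\Gamma,\rho,\mu$ and the constants in the assumptions, with the following property. If $\epsilon\le\epsilon_0$ and $M\ge M_0$, then Algorithm 1 is well defined for every admissible $\mathcal A$ and $\nu$, and

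$$
\|\hat w_t-w_t^\star\|\le C(\epsilon\rho^M+\epsilon^2\rho^t),\qquad t\in[0,N].
$$

If $\nu=J$, then

$$
\|\hat w_t-w_t^\star\|\le C\epsilon\rho^M,\qquad t\in[0,N].
$$

***Proof idea.*** Apart from start-up terms, a stage of age $a$ has error $O(\epsilon\rho^a)$, and its anchor has error $O(\epsilon\rho^{\alpha(a)})$. Its linearization error therefore reaches the first stage with size $O(\epsilon^2\rho^{2\alpha(a)}\rho^{M-a})$. By Lemma 3, these contributions sum to $O(\epsilon^2\rho^M)$.

*Proof.* See Appendix C.

**Remark 2 (Cost).** For $\nu=J$, the closed-loop cost differs from the cost of $z^\star$ by at most $\frac12\Upsilon C^2(N+1)\epsilon^2\rho^{2M}$. Both trajectories are feasible, so their costs equal the Lagrangian with multiplier $\lambda^\star$. That function is stationary at $z^\star$, and its Hessian is bounded by $\Upsilon$ between the two trajectories.

### D. Overhead

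**Theorem 2 (Work per sample).** In the setting of Theorem 1, take $\mathcal A=\mathcal A_\star$. Algorithm 1 can be implemented serially, with $O(M(n_x+n_u)^2)$ memory, so that every step $s>J$ uses at most

$$
\lceil\log_2M\rceil+1\ \text{ evaluations}\qquad\text{and}\qquad O\big((n_x+n_u)^3\log M\big)\ \text{ operations}.
$$

Each step $s\le J$ uses $O(M)$ evaluations and $O(M(n_x+n_u)^3)$ operations.

*Proof.* See Appendix D.

When $\nu=J$, all the expensive steps occur at time zero.

The guess needs only the fixed accuracy $\epsilon_0$. For the following class it can be computed online at constant cost.

**Corollary 1 (No guess).** Let each $f_k$ be affine. Suppose that Assumption 1 holds with the Hessians evaluated at arbitrary points, that Assumption 2 holds, and that Assumption 3 holds with $r_0=\infty$. Suppose also that $\|\bar x_0\|\le W$ and $\|\nabla h_k(0)\|\le W$ for all $k$.

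Then there are $D$ and $C'$, independent of $M$ and $N$, such that for $M\ge M_0+D$ a controller with preview $M$ and no guess achieves
$$\|\hat w_t-w_t^\star\|\le C'\rho^M,\qquad t\in[0,N].$$
After a start-up of cost $O(M\log M)$, it uses $\log_2M+O(1)$ evaluations and $O(\log M)$ operations per sample.

*Proof.* See Appendix D.

The test problems of [1, Section V] belong to this class.

## V. Examples and Lower Bounds

Fix $\rho\in(0,1)$ and $\epsilon\in(0,1]$. Let $\mathcal F$ consist of the following problems with scalar state and control $(u,v)\in\mathbb R^2$:

$$
\min\ \sum_{k=0}^{N-1}\Big(\tfrac12u_k^2-d_kx_k+\psi_k(v_k)\Big)\quad\text{s.t.}\quad x_{k+1}=\rho x_k+u_k,\quad x_0=0. \tag{8}
$$

Here $|d_k|\le(1-\rho)^2\epsilon/4$. Each $\psi_k$ is smooth, satisfies $\frac12\le\psi_k''\le\frac32$ and $|\psi_k'''|\le1$, and has its minimizer in $[-\epsilon/2,\epsilon/2]$.

A *controller with preview $M$* knows $\mathcal F$. It chooses the control at time $t$ from the observed states and finitely many evaluations of stages $k\le t+M$. Its computation is otherwise unrestricted.

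**Theorem 3 (Optimality).** The problems in $\mathcal F$ satisfy Assumptions 1–3 and have a decay pair $(\Gamma,\rho)$, with constants depending only on $\rho$. The zero guess has accuracy $\epsilon$. Moreover:

(a) For every controller with preview $M$, possibly randomized, and every $t\le N-M-2$, some problem in $\mathcal F$ has
$$
\mathbb E|\hat u_t-u_t^\star|\ge\tfrac14(1-\rho)^2\epsilon\rho^M .
$$

(b) There is an absolute constant $c\in(0,\frac14]$ such that, for every deterministic controller, some problem in $\mathcal F$ has
$$
|\hat v_t-v_t^\star|\ge\frac\epsilon2\Big(\frac{c\epsilon}2\Big)^{2^{q_t+1}-1}\qquad\text{for all }t<N.
$$
Here $q_t$ is the number of evaluations of stage $t$ made before its control is applied.

*Proof.* See Appendix E.

Part (a) uses an indistinguishability argument, in the spirit of [10]. Part (b) uses a resisting oracle, as in the $\log\log$ lower bounds for second-order methods [18], [19].

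Suppose that a deterministic controller guarantees error $C\epsilon\rho^M$ on $\mathcal F$. On the problem in (b),

$$
(2^{q_t+1}-1)\log\frac{2}{c\epsilon}\ge M\log\frac1\rho-\log(2C).
$$

For fixed $C,\epsilon,\rho$, the controller therefore makes at least $N(\log_2M-O(1))$ evaluations. Algorithm 1 with $\mathcal A=\mathcal A_\star$ makes at most $N(\lceil\log_2M\rceil+1)+O(M\log M)$.

**Remark 3 (Large lags).** A large lag also saves work, but it loses accuracy. If $L$ controls are fixed at once, the last one has preview $M-L+1$. By the proof of (a), its worst-case error is at least of order $\epsilon\rho^{M-L+1}$. Accuracy $O(\epsilon\rho^M)$ thus requires bounded $L$, and relinearizing whole windows then costs order $M$ per stage.

## VI. Conclusion

Local superconvergence holds at lag one, without boundary devices, and with the full sensitivity exponent $\rho$. After a short warm-up it holds at all stages. It can be maintained with $\log_2M+O(1)$ evaluations and $O(\log M)$ operations per sample. The accuracy and the evaluation count are optimal in the sense of Theorem 3.

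Several limitations remain. The constants are conservative, and $\epsilon_0$ may be smaller than the radius allowed in [1]. For nonlinear dynamics a guess is still required. We have not treated inequality constraints, plant disturbances or rounding errors, and we report no numerical experiments. Inequalities are the natural next question, since an active-set change inside the window would disturb the queues used in Theorem 2.

## Appendix A. Proofs of Results in Section IV-A

### Proof of Lemma 1

After reordering, $K=\begin{pmatrix}H&G^\top\\G&0\end{pmatrix}$. Here $H$ is block diagonal, and $Gz$ lists $x_l$ and the defects $x_{k+1}-A_kx_k-B_ku_k$.

*Coercivity.* Let $Gz=0$. For a tail, extend $z$ by zero to the left. Assumption 1 then gives $z^\top Hz\ge\gamma_H\|z\|^2$.

For a segment, extend $z$ by zero to the left and by the steering trajectory from $x_m$ to the right. By (4), $P\succeq\Upsilon c_0^2I$. Assumption 1 and (3) give

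$$
\gamma_H\|z\|^2\le\sum_{k=l}^{m-1}z_k^\top H_kz_k+\Upsilon c_0^2\|x_m\|^2\le z^\top Hz. \tag{9}
$$

*A right inverse of $G$.* Given $y=(y_l;y_{l+1};\dots)$, start a steering trajectory from $y_k$ at each stage $k$. Extend these by zero to the left and add them. For a segment, truncate the sum at $x_m$. The result $G^+y$ satisfies $GG^+y=y$. At most $\tau$ trajectories overlap at any stage, so $\|G^+\|\le c_0\sqrt\tau$.

*Invertibility.* Consider $Hz+G^\top\lambda=v$, $Gz=y$. Write $z=G^+y+z'$ with $z'\in\ker G$. By coercivity, the condition $v-Hz\perp\ker G$ determines $z'$ uniquely, and
$$\|z'\|\le\|v-HG^+y\|/\gamma_H.$$
Since $I-G^+G$ maps into $\ker G$, the vector $\lambda=(G^+)^\top(v-Hz)$ solves $G^\top\lambda=v-Hz$. It is unique because $(G^+)^\top G^\top=I$. Thus $\|K\|$ and $\|K^{-1}\|$ are bounded by a uniform constant $\omega\ge2$.

*Decay.* We use polynomial approximation, as in [20]. Put $\rho_0^2=1-\omega^{-4}$. Since $K$ is symmetric, $\|I-\omega^{-2}K^2\|\le\rho_0^2$, and

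$$
K^{-1}=\sum_{q\ge0}\omega^{-2}K(I-\omega^{-2}K^2)^q .
$$

The $q$th term has norm at most $\omega^{-1}\rho_0^{2q}$. Its $(i,j)$ block vanishes unless $2q+1\ge|i-j|$. Summing gives (i) with $\Gamma_0=\omega^3/\rho_0$.

By (i), $K^{-1}$ has norm at most $\beta$ with respect to $\|\cdot\|_\infty$. Moving the evaluation points adds a block diagonal matrix of norm at most $\Lambda r_\star\le1/(2\beta)$. A Neumann series gives (ii). ∎

## Appendix B. Proofs of Results in Section IV-B

### Proof of Lemma 2

*A uniform bound.* Since $\|P_n-\mu I\|\le\Upsilon$, Lemma 1(ii) applies to the matrix $\tilde K$ of (5). Let $e$ be the solution of (5) minus the corresponding components of $w^\star$. Subtracting (2) gives $\tilde Ke=(\xi_t;-\varrho_t;\dots;-\varrho_n)$, where

$$
\begin{aligned}
\varrho_k&=\nabla h_k(p_k)+\nabla^2h_k(p_k)(w_k^\star-p_k)-\nabla h_k(w_k^\star),\qquad k<n,\\
\varrho_n&=\nabla_xh_n(w_n^0)-\nabla_xh_n(w_n^\star)+P_n(x_n^\star-x_n^0).
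\end{aligned}
$$

Assumption 3 and (7) give $\|\varrho_k\|\le\frac12\Lambda\pi_k^2\le\epsilon$ for $k<n$, and $\|\varrho_n\|\le(2\Upsilon+\mu)\epsilon$. Hence

$$
\|e\|_\infty\le2\beta(2\Upsilon+\mu)\epsilon. \tag{10}
$$

*Passage to the tail matrix.* Extend $e$ by $e_n=(e_n^x;0;0)$ and $e_k=0$ for $k>n$. Put $V_k=\nabla^2h_k(p_k)-\nabla^2h_k(w_k^\star)$, so that $\|V_k\|\le\Lambda\pi_k$. The blocks of $K_te$ are

$$
(K_te)_k=\begin{cases}
\xi_t,&k=t-1,\\
-\varrho_k-V_ke_k,&t\le k<n,\\
\zeta:=\nabla^2h_n(w_n^\star)e_n+(e^\lambda_{n-1};0;0),&k=n,\\
0,&k>n.
\end{cases}
$$

By (10), $\Gamma\|\zeta\|\le c_1\epsilon$. Regard $\zeta$ as fixed. Then $(e_k)_{k\in[t,n)}$ is a fixed point of the affine map

$$
\mathcal T(y)_k=\Psi_{k,t}\xi_t+(K_t^{-1})_{kn}\zeta-\sum_{j=t}^{n-1}(K_t^{-1})_{kj}(\varrho_j+V_jy_j).
$$

Since $\sum_j\rho^{|k-j|}\le S$, condition (7) makes $\mathcal T$ a contraction in $\|\cdot\|_\infty$.

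Let $\mathcal B=\{y:\|y_j\|\le\pi_j\text{ for all }j\}$. For $y\in\mathcal B$ we have $\|\varrho_j+V_jy_j\|\le\frac32\Lambda\pi_j^2$, and therefore

$$
\|\mathcal T(y)_k-\Psi_{k,t}\xi_t\|\le E_k .
$$

By (6) and the last hypothesis of the lemma, $\mathcal T$ maps the closed set $\mathcal B$ into itself. Its unique fixed point thus lies in $\mathcal B$ and satisfies the displayed bound. ∎

## Appendix C. Proofs of Results in Section IV-C

### Proof of Lemma 3

The term $a=1$ equals $\rho^{-1}$. For $a\in(a_j,a_{j+1}]$ we have $\alpha(a)=a_j$ and

$$2a_j-a=(j-1)+(a_{j+1}-a).$$

This interval contributes at most $\rho^{j-1}/(1-\rho)$. The total is at most $\rho^{-1}+\rho^{-1}(1-\rho)^{-2}\le S$. ∎

### Proof of Theorem 1

Define

$$
c_2=\Upsilon(c_1+2)+2,\qquad c_3=\Gamma Sc_2,\qquad R=\Gamma c_3+c_1+1,\qquad\theta=5\Gamma\Lambda S .
$$

Let $\epsilon_0=\min\{r_\star/(3R),\ \rho^2/(\theta R^2)\}$, and choose $M_0\ge2$ with $c_3\rho^{M_0}\le\frac12$. In particular, $\theta R^2\epsilon\le1$ and $\theta\epsilon\le\rho^2$.

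The start-up errors are described by

$$
\phi_s=\epsilon(\theta\epsilon)^{2^s-1},\qquad\delta=\phi_{\nu+1},\qquad\eta_s=\max\{\phi_s,\epsilon\rho^M\}.
$$

We have $\phi_{s+1}=\theta\phi_s^2\le\rho^2\phi_s$ and $\phi_J\le\epsilon\rho^{2M-2}\le\epsilon\rho^M$. Consequently $\delta\le\theta\epsilon^2\le\epsilon/R^2$, the sequence $\eta_s$ is nonincreasing with $\eta_0=\epsilon$, and

$$
\theta\eta_s^2\le\eta_{s+1},\qquad\eta_s=\epsilon\rho^M\ \ (s\ge J),\qquad\eta_{\nu+t+1}\le\epsilon\rho^M+\delta\rho^{2t}. \tag{11}
$$

We prove by induction on $s$ that step $s$ is well defined and that, with $t,n$ as in that step,

$$
\|w_k^{(s)}-w_k^\star\|\le U_k^s:=R\epsilon\rho^{n-k}+R\delta\rho^k+\eta_{s+1},\qquad k\in[t,n), \tag{12}
$$

$$
\|\xi_{t+1}-\Phi_{t+1,t}\xi_t\|\le c_2(\epsilon\rho^M+\delta\rho^{2t})\qquad\text{if }s\ge\nu. \tag{13}
$$

Assume both statements for all earlier steps.

**Step 1: the current state.** Since $\xi_0=0$, (6) and (13) give

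$$
\|\xi_t\|\le\sum_{j=0}^{t-1}\Gamma\rho^{t-1-j}c_2(\epsilon\rho^M+\delta\rho^{2j})\le c_3(\epsilon\rho^M+\delta\rho^t)\le\epsilon. \tag{14}
$$

The last inequality uses $c_3\rho^M\le\frac12$ and $c_3\delta\le c_3\epsilon/R^2\le\epsilon/2$.

**Step 2: the anchors.** We claim that

$$
\|p_k-w_k^\star\|\le\pi_k:=R\epsilon\rho^{\alpha(n-k)}+R\delta\rho^k+\eta_s,\qquad k\in[t,n). \tag{15}
$$

Let $a=n-k$. If stage $k$ belonged to no earlier window, then $p_k=w_k^0$ and either $s=0$ or $a=1$. In both cases $\pi_k\ge\epsilon$.

Otherwise the stage has been refreshed at least once, at step $0$ or at age $1$. Let $s'<s$ be the last step at which this happened, and let $a'$ be its age then. We need two facts.

- *We have $a'\ge\alpha(a)$.* The age increases by zero or one per step. Either it always exceeded $\alpha(a)$, or it equaled $\alpha(a)\in\mathcal A$ at an earlier step, when the stage was refreshed.
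- *We have $\eta_{s'+1}=\eta_s$.* This is clear if $s'+1=s$. If not, the stage was in the window at step $s'+1$ and was not refreshed. Then $s'+1\ge J$, and (11) applies.

Now (12) at step $s'$ gives (15).

Moreover, $\pi_k\le3R\epsilon\le r_\star$. It follows that $\Lambda\pi_k^2\le9\Lambda R^2\epsilon^2\le2\epsilon$ and $\Gamma\Lambda S\pi_k\le\frac35\theta R\epsilon\le\frac35$. Thus (7) holds.

**Step 3: the Newton step.** We use $|k-j|\ge(n-k)-(n-j)$ together with Lemma 3, and separately $|k-j|\ge k-j$. These give

$$
\sum_{j=t}^{n-1}\rho^{|k-j|}\rho^{2\alpha(n-j)}\le S\rho^{n-k},\qquad
\sum_{j=t}^{n-1}\rho^{|k-j|}\rho^{2j}\le S\rho^{k+t}.
$$

Bound $\pi_j^2$ by three times the sum of the squares of its terms. With (11), we obtain

$$
\begin{aligned}
E_k&\le c_1\epsilon\rho^{n-k}+\theta\big(R^2\epsilon^2\rho^{n-k}+R^2\delta^2\rho^{k+t}+\eta_s^2\big)\\
&\le(c_1+1)\epsilon\rho^{n-k}+\delta\rho^{k+t}+\eta_{s+1}.
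\end{aligned}\tag{16}
$$

By (14) and $M\ge n-k$,
$$\Gamma\rho^{k-t}\|\xi_t\|\le\Gamma c_3(\epsilon\rho^{n-k}+\delta\rho^k).$$
The definition of $R$ now gives

$$
\Gamma\rho^{k-t}\|\xi_t\|+E_k\le U_k^s\le\pi_k .
$$

Lemma 2 therefore applies. It shows that step $s$ is well defined and, together with (6), proves (12).

**Step 4: the plant.** Let $s=\nu+t$ and $e_t=w_t^{(s)}-w_t^\star$. By Assumption 3, $\xi_{t+1}$ differs from $[A_t\ B_t\ 0]\,e_t$ by at most $\frac12\Lambda\|e_t\|^2$. The dynamics row of $K_t$ gives $\Phi_{t+1,t}=[A_t\ B_t\ 0]\,\Psi_{t,t}$. By Lemma 2,

$$
\|\xi_{t+1}-\Phi_{t+1,t}\xi_t\|\le\Upsilon E_t+\tfrac12\Lambda(U_t^s)^2 .
$$

By (16) and (11), $E_t\le(c_1+2)(\epsilon\rho^M+\delta\rho^{2t})$. Also,

$$
\begin{aligned}
\tfrac12\Lambda(U_t^s)^2&\le\tfrac32\Lambda\big(R^2\epsilon^2\rho^{2M}+R^2\delta^2\rho^{2t}+\eta_{s+1}^2\big)\\
&\le\epsilon\rho^M+\delta\rho^{2t}+\eta_{s+1}\le2(\epsilon\rho^M+\delta\rho^{2t}).
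\end{aligned}
$$

This proves (13) and closes the induction.

Finally, (12) and (11) give

$$
\|\hat w_t-w_t^\star\|\le U_t^{\nu+t}\le(R+1)(\epsilon\rho^M+\delta\rho^t).
$$

We always have $\delta\le\theta\epsilon^2$, and $\delta\le\epsilon\rho^M$ when $\nu=J$. Both assertions follow with $C=\theta(R+1)$. ∎

## Appendix D. Proofs of Results in Section IV-D

### Proof of Theorem 2

*Evaluations.* A step $s>J$ refreshes at most $J$ anchors. It also evaluates stage $n$ at its guess, and this evaluation is reused when that stage receives its first anchor. All other linearizations are stored. This gives at most $J+1$ evaluations.

*Segment maps.* Put $\sigma_k=\lambda_{k-1}+\mu x_k$. For consecutive stages $[l,m)$, consider their equations in (5) with $x_l$ and $\sigma_m$ prescribed. The matrix of this system is $K^{\mu I}_{l,m}$ with Hessians evaluated at the anchors. It is invertible by (15) and Lemma 1(ii). The system therefore defines an affine map

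$$
T_{l,m}:(x_l,\sigma_m)\mapsto(\sigma_l,x_m)
$$

on $\mathbb R^{2n_x}$. Forming a one-stage map costs $O((n_x+n_u)^3)$ operations.

For $l<i<m$, consider the interface equations

$$
x_i=T^x_{l,i}(x_l,\sigma_i),\qquad\sigma_i=T^\sigma_{i,m}(x_i,\sigma_m). \tag{17}
$$

They state that the solutions on the two segments agree in $x_i$ and $\lambda_{i-1}$. Their solutions $(x_i,\sigma_i)$ thus correspond bijectively to solutions on $[l,m)$. Hence the square system (17) is nonsingular.

Solving (17) yields $T_{l,m}$ from $T_{l,i}$ and $T_{i,m}$ in $O(n_x^3)$ operations. We call this a *product*; it is Redheffer's star product [21]. It is associative because the result does not depend on $i$.

*Queues.* Mark the ages in $\mathcal A_\star\cup\{M\}$. They split the window into at most $J+1$ single marked stages and at most $J$ runs of unmarked stages. Each run has a fixed length $\Delta$.

From step $J$ onward, no anchor changes while its stage is inside a run. At each shift, a nonempty run loses its leftmost stage and gains a just-refreshed stage on the right. It is therefore a sliding window over a stream of fixed one-stage maps.

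Its product can be maintained with $O(1)$ products per shift in the worst case [17]. For completeness, here is a construction. The case $\Delta=1$ is trivial. For $\Delta\ge2$, cut the stream into blocks of $b=\lfloor\Delta/2\rfloor$ items. On each arrival, do two things:

- extend the product of the block being filled;
- compute one more suffix product of the preceding block, working from right to left.

A block that ends at item $i$ has all its suffix products by arrival $i+b$. The left end of the window first reaches this block at arrival $i-b+\Delta\ge i+b$. The window thus always consists of an available suffix, at most two complete blocks, and the block being filled.

The storage is $O(\Delta)$ maps. At step $J$, we initialize the structure by feeding in the $\Delta$ stages currently in the run.

*Solving at the marked stages.* We now have the maps of at most $2J+1$ consecutive pieces covering $[t,n)$. A forward and a backward sweep give $T_{t,i}$ and $T_{i,n}$ at all piece boundaries $i$, using $O(J)$ products.

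The relation $x_n=T^x_{t,n}(\hat x_t,\sigma_n)$ and the last row of (5) determine $(x_n,\sigma_n)$ uniquely, since (5) is nonsingular. Then (17), with $l=t$ and $m=n$, gives $(x_i,\sigma_i)$ at each interior boundary. For every marked stage $k$ we now know $(x_k,\sigma_{k+1})$, and its one-stage system gives $w_k^{(s)}$. These are all the blocks that Algorithm 1 reads.

For $s<J$, the same sweeps with every stage marked cost $O(M)$ products. Initializing the queues at step $J$ also costs $O(M)$ products. ∎

### Proof of Corollary 1

Fix $\mu$ as in (4). The difference of the KKT residuals at two points equals a KKT matrix with averaged Hessians, applied to the difference of the points. Since the dynamics are affine, this matrix has the same $A_k,B_k$. Its Hessians satisfy Assumption 1 and the bound $\Upsilon$. The proof of Lemma 1(i) therefore applies to it. Comparing $w^\star$ with zero gives $\|w^\star\|_\infty\le\beta W$.

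To construct a guess for stage $k$, put $l=\max\{k-D,0\}$ and $m=k+D$. Consider minimizing

$$\sum_{j=l}^{m-1}g_j(z_j)+\tfrac\mu2\|x_m\|^2$$

subject to the dynamics and $x_l=\bar x_0$. By (9), the objective is $\gamma_H$-strongly convex on the feasible affine set. Let $\tilde w$ be the primal-dual solution.

The KKT residual of $w^\star$ in this problem has at most two nonzero blocks. They are $x_l^\star-\bar x_0$, which vanishes if $l=0$, and $\lambda^\star_{m-1}+\mu x_m^\star$. Lemma 1(i) shows that $\|\tilde w\|_\infty$ is uniformly bounded and that

$$
\|\tilde w_k-w_k^\star\|\le\Gamma_0\rho_0^D(3+\mu)\beta W .
$$

Choose $D\ge1$ so that the right side is at most $\epsilon_0/2$.

Apply projected gradient descent with step $1/(\Upsilon+\mu)$, starting from the projection of the origin onto the feasible set. It converges linearly at a uniform rate from a uniformly bounded distance. Multipliers are recovered from

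$$\lambda_{m-1}=-\mu x_m,\qquad\lambda_{j-1}=A_j^\top\lambda_j-\nabla_xg_j(z_j).$$

This map is Lipschitz in $z$, with a constant depending only on $D,\Upsilon,\mu$. A number of iterations independent of $k,M,N$ thus gives $w_k^0$ within $\epsilon_0/2$ of $\tilde w_k$.

Now run Algorithm 1 with horizon $M-D$, the sparse schedule and the full warm-up. The guesses needed at time $t$ involve no stage beyond $t+M$, and each costs $O(1)$. Theorems 1 and 2 give the result with $C'=C\epsilon_0\rho^{-D}$. ∎

## Appendix E. Proofs of Results in Section V

### Proof of Theorem 3

*Properties of the family.* Trajectories of (8) satisfy $\sum_kx_k^2\le(1-\rho)^{-2}\sum_ku_k^2$. Together with $\psi_k''\ge\frac12$, this gives Assumption 1. Assumption 2 holds with $\tau=\gamma_C=1$, and Assumption 3 follows from the bounds on $\psi_k$.

The solution has $v_k^\star=\arg\min\psi_k$ and

$$
u_k^\star=\lambda_k^\star=\sum_{j=k+1}^{N-1}\rho^{j-k-1}d_j . \tag{18}
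$$

Thus $|x_k^\star|,|u_k^\star|,|\lambda_k^\star|\le\epsilon/4$, and $\|w_k^\star\|\le\epsilon$.

In the system $K_le=r$, the $v$ components and the appended variables decouple. The remaining rows are $e_l^x=r_{l-1}$, $e^\lambda_{N-1}=r_N^x$ and, for $l\le k<N$,

$$
e^\lambda_{k-1}=\rho e_k^\lambda+r_k^x,\qquad e_k^u=e_k^\lambda+r_k^u,\qquad e^x_{k+1}=\rho e_k^x+e_k^u+r_k^\lambda .
$$

Let $r$ be a unit vector supported on block $j$. Then $|e_k^\lambda|\le\rho^{j-1-k}$ for $k<j$, and $e_k^\lambda=0$ for $j\le k<N$. Therefore

$$
|e_i^x|\le2\rho^{|i-j|-1}+\sum_{k<\min\{i,j\}}\rho^{i-1-k}\rho^{j-1-k}\le\Big(\frac2\rho+\frac1{1-\rho^2}\Big)\rho^{|i-j|}.
$$

So $(\Gamma,\rho)$ is a decay pair for some $\Gamma$ depending only on $\rho$.

*Part (a).* Take $\psi_k(v)=v^2/2$ and $d_{t+M+1}=\pm(1-\rho)^2\epsilon/4$, with all other $d_k$ zero. The two problems are indistinguishable through time $t$, so $\hat u_t$ has the same distribution in both. By (18),
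$$u_t^\star=\pm\tfrac14(1-\rho)^2\epsilon\rho^M.$$
The triangle inequality gives the claim for at least one sign.

*Part (b).* Take all $d_k=0$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(y)=y$ for $|y|\le\frac12$. Choose $c\in(0,\frac14]$ with $c\sup|\chi''|\le\frac12$ and $c\sup|\chi'''|\le1$.

For each stage separately, an adversary maintains a function $\psi$ admissible in (8) and a real interval $I=[\bar v-r,\bar v+r]\subseteq[-\epsilon/2,\epsilon/2]$. It keeps two invariants:

- $\psi'(v)=v-\bar v$ on $I$;
- no earlier query of this stage lies in the interior of $I$.

Initially $\psi(v)=v^2/2$, $\bar v=0$ and $r=\epsilon/2$.

When the controller queries a point $v'$, choose $y=\pm cr^2$ with $|v'-\bar v-y|\ge cr^2$. Set

$$
\psi^+(v)=\psi(v)-yr\,\chi\Big(\frac{v-\bar v}r\Big),\qquad\bar v^+=\bar v+y,\qquad r^+=cr^2,
$$

and answer the query using $\psi^+$.

Outside the interior of $I$, the function and all its derivatives are unchanged. Earlier answers therefore remain valid. On $I$ we had $\psi''=1$ and $\psi'''=0$, so there
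$$|(\psi^+)''-1|\le cr\sup|\chi''|\le\tfrac12,\qquad|(\psi^+)'''|\le c\sup|\chi'''|\le1.$$

Since $2cr^2\le r/2$, the new interval lies in $[\bar v-r/2,\bar v+r/2]$, where $(\psi^+)'(v)=v-\bar v^+$. Its interior excludes $v'$ and all earlier queries. Admissibility and both invariants are thus preserved. After $q$ queries,

$$r=\frac\epsilon2\Big(\frac{c\epsilon}2\Big)^{2^q-1}.$$

When the controller applies $\hat v_t$, treat this value as one more query of stage $t$, and then fix $\psi_t$ permanently. Its minimizer is the center of the final interval, while $\hat v_t$ lies outside the interior of that interval. This gives the stated bound with $q=q_t+1$.

The final functions agree with every answer given, and the dynamics do not involve them. The deterministic controller therefore produces the same run on this single problem in $\mathcal F$. ∎
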